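\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
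\newcommand{\vc}{\operatorname{vec}}
\newcommand{\sym}{\operatorname{sym}}

\begin{document}

\begin{center}
{\Large\bf Minimax Estimation of the Loading Space in Gaussian Functional Dynamic Factor Models with Time-Dependent Noise}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
{\large\bf Abstract}
\end{center}

Estimators of dynamic factor models usually require either that the noise is white or that the factors dominate it. We determine how well the loading space can be estimated without either requirement. The data lie in a Hilbert space. The factors are centered Gaussian processes, stationary or not. The noise is Gaussian, independent of the factors, and of effective dimension at most $p$. Its covariances over time are only known to lie in a given symmetric convex set. For a fixed number of factors, we show that the minimax error is of order $1/(1+D)$, where $D$ is an explicit measure of how poorly the noise can imitate the factors. The constants do not depend on the sample size $N$, on $p$, or on the convex set. The lower bound holds for every factor covariance. The upper bound needs an eigenvalue condition, which is void for one factor, and is attained by the eigenfunctions of a filtered and whitened covariance operator. If the factor covariance is unknown, the upper bound holds with $p$ increased by a metric entropy. As an application, take $p$ fixed, independent AR(1) factors with smallest root $\rho<1$, and noise covariances bounded by $\kappa^{h}$ at lag $h$, where $0<\kappa<\rho$. The optimal rate is then $N^{-(1-\log\rho/\log\kappa)/2}$, and a single formula joins it to the rate $N^{-1}$ at a unit root.

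\medskip\noindent
{\bf Some key words:} Convex duality; Functional dynamic factor model; Functional time series; $I(1)$ process; Minimax rate; Serially correlated noise.

\medskip\noindent
{\bf Short title:} Factor Models with Time-Dependent Noise

\section{Introduction}

Yield curves, mortality curves and electricity prices are often modeled as sequences of random functions driven by a few latent series. The same structure is standard for large panels of macroeconomic variables. In both settings, the functional dynamic factor (FDF) model reads
\begin{equation}\label{model}
X_n=\sum_{k=1}^{K}\beta_{n,k}F_k+\varepsilon_n,\qquad n=1,\ldots,N,
\end{equation}
where the loadings $F_k$ are orthonormal elements of a Hilbert space. The first task is to estimate the loading space $\cH_F=\mathrm{span}\{F_1,\ldots,F_K\}$.

There are two main ways of separating the factors from the noise. The first uses their size. Principal component analysis tolerates serially correlated noise when the factors are pervasive \citep{Bai03}, have diverging strength \citep{BaiNg23}, or are integrated \citep{CKP16}. \citet{AHT26} treat long memory. The second way assumes that the noise is white, so that it does not contribute to the autocovariances. This idea goes back to \citet{Rei41}. It was developed for curves by \citet{BYZ10} and for panels by \citet{LYB11}. Recent contributions include \citet{OS26}, who obtain the rate $N^{-1/2}$ for curves with unpredictable errors, and \citet{ZC26}, who combine lagged and contemporaneous covariances.

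Our starting point is \citet{MGG20}. They assume i.i.d.\ noise and use the eigenfunctions of $\sum_{h\neq0}\Gamma_h\Gamma_0^{-1}$, where $\Gamma_h$ is the covariance operator at lag $h$, with a separate algorithm for $I(1)$ factors. They study consistency for invertible $\Gamma_0$, and their simulations suggest that a suitable use of time dependence improves estimation. This raises the question of how much information time dependence contains, and how it should be extracted. The question is hardest when the noise is itself time-dependent. The autocovariances at all lags may then be biased, and for a single series of curves there is no growing cross-section to average the bias away.

In this paper, we answer the question up to constants, for a fixed number of centered Gaussian factors and independent Gaussian noise. What is known about the noise is described by its effective dimension $p$ and by a symmetric convex set $\cP$ of $N\times N$ matrices that contains its covariances over time. Write $|\cdot|_{\cP}$ for the gauge of $\cP$ and $\|\cdot\|_2$ for the Frobenius norm. For one factor whose trajectory has an arbitrary covariance matrix $R$, we prove that the minimax error is of order $1/(1+D)$, where
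\begin{equation}\label{Dintro}
D=\inf_{P}\Big\{p^{-1/2}\big\|(R-P)(R+I)^{-1/2}\big\|_2+|P|_{\cP}\Big\}.
\end{equation}
The matrix $P$ is the part of the factor dynamics that the noise imitates. The second term is the cost of the imitation, and the first measures what remains visible in the data. The result extends to $K$ factors under an eigenvalue condition that covers the usual stationary and $I(1)$ models. The constants are free of $N$, $p$ and $\cP$.

Thus the rate $N^{-1/2}$ of autocovariance methods, the rate $N^{-1}$ of cointegration, and the rate $N^{-1/2}+p^{-1}$ of principal components all come from one formula. The formula also gives the rates between these cases. To our knowledge, matching bounds were not previously available for general factor dynamics and general noise dependence.

Several ingredients have a history. Our estimator keeps the whitening of \citet{MGG20}, but applies it to filtered data. Related weightings appear in \citet{BT77}, \citet{KO08} and \citet{QWYZ25}. Filtering to reduce bias underlies the narrow-band regression of \citet{Rob94}, and \citet{Web21} analyze the trade-off in the choice of a lag for reversible Markov processes. The use of convex duality to balance bias and variance follows \citet{Don94}; see also \citet{AK21}. Fano's inequality is the usual route to lower bounds for subspaces \citep{CMW13}. The main new steps are a noise process that hides a rotation of the loadings to both first and second order, and a bound on the whitened noise that is uniform over all factor trajectories.

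Section \ref{Pre} fixes the notation. Section \ref{Meth} describes the model and the estimators, and Section \ref{Prop} states the main results. Section \ref{Rates} evaluates the rate in specific models. Section \ref{Disc} contains a discussion, and the Appendix contains the proofs.

\section{Preliminaries}\label{Pre}

Let $\cH$ be a real separable Hilbert space with $\dim\cH>K$, for example $L^2([0,1])$ or a Euclidean space. The Euclidean norm is $|\cdot|$. For operators and matrices, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert--Schmidt and nuclear norms, and $\langle A,B\rangle=\tr(AB^{\top})$. Eigenvalues are ordered as $\lambda_1\geq\lambda_2\geq\cdots$. The orthogonal projector on a subspace $V$ is $\Pi_V$, and the distance between subspaces is $d(V,V')=\|\Pi_V-\Pi_{V'}\|\leq1$. We write $x\asymp y$ if $x/y$ is bounded above and away from zero.

We identify the sample with the operator $\bX:\cH\to\R^N$ given by $\bX u=(\langle X_n,u\rangle)_{n\leq N}$, and define $\be$ in the same way. For an $N\times N$ matrix $W$,
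\[
\bX^*W\bX=\sum_{m,n}W_{mn}\langle X_n,\cdot\rangle X_m .
\]
If $L$ is the lag matrix, with ones just below the diagonal, then $\widehat\Gamma_h=N^{-1}\bX^*L^h\bX$ is the sample covariance operator at lag $h$.

A \textit{dependence class} is a compact convex set $\cP$ of $N\times N$ matrices that contains $I$, is closed under $P\mapsto-P$ and $P\mapsto P^{\top}$, and satisfies $\|P\|\leq1$ for all $P\in\cP$. Its gauge and support function are
\[
|P|_{\cP}=\inf\{t>0:P\in t\cP\}\in[0,\infty],\qquad \nu(W)=\max_{P\in\cP}\langle P,W\rangle .
\]
Note that $\|P\|\leq|P|_{\cP}$ and $\nu(W)\leq\|W\|_1$.

\section{Methodology}\label{Meth}

\subsection{\textit{Model setting}}

Model \eqref{model} can be written as $\bX=\bb F^*+\be$. Here $\bb=(\beta_{n,k})$ is an $N\times K$ matrix with columns $\bb_k$, and $F:\R^K\to\cH$ is the isometry $Fa=\sum_ka_kF_k$. Throughout, $N\geq K$. We fix a dependence class $\cP$ and a real number $p$ with $1\leq p\leq\dim\cH$.

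\begin{assumption}\label{A1}
The factors $\bb$ and the noise $\be$ are independent.
\end{assumption}

\begin{assumption}\label{A2}
The noise is centered and jointly Gaussian, and satisfies the following.
\begin{enumerate}
\item[(i)] $\Cov(\be u,\be v)=\E\{(\be u)(\be v)^{\top}\}\in\cP$ for all unit vectors $u,v\in\cH$.
\item[(ii)] There is a positive semidefinite operator $\Sigma$ with $\|\Sigma\|\leq1$ and $\tr\Sigma\leq p$ such that $\E(\sum_n\langle\varepsilon_n,u_n\rangle)^2\leq\sum_n\langle\Sigma u_n,u_n\rangle$ for all $u_1,\ldots,u_N\in\cH$.
\end{enumerate}
\end{assumption}

The bounds by one fix the unit of measurement. The operator $\Sigma$ is unknown, and the noise need not be stationary or have a separable covariance. For a fixed functional time series, $p$ is a constant. For a panel, $\cH=\R^p$ and (ii) says only that the covariance matrix of all the noise entries has norm at most one.

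\begin{example}\label{Ex1}
The i.i.d.\ noise of \citet{MGG20} corresponds to the smallest class, $\{tI:|t|\leq1\}$. The largest class is $\cP_{\max}=\{P:\|P\|\leq1\}$, for which (i) follows from (ii). Between them, a summable sequence $b_h\geq0$ with $b_0=1$ defines
\[
\cP_b=\{P:\|P\|\leq1,\ |P_{mn}|\leq b_{|m-n|}\text{ for all }m,n\}.
\]
Stationarity of the noise is imposed by keeping only the Toeplitz matrices in a class.
\end{example}

\subsection{\textit{Estimation with a given filter bank}}

Let $K_0\geq K$ be a known bound, and let $q\geq p$. A \textit{$q$-admissible bank} is a list of $J\leq K_0^2+1$ deterministic $N\times N$ matrices, called filters, such that
\begin{equation}\label{adm}
\|W_j\|_2\leq1,\qquad\|W_j\|\leq q^{-1/2},\qquad\nu(W_j)\leq q^{1/2}.
\end{equation}
The last condition limits the bias that the noise can cause in $\bX^*W_j\bX$. The first two limit its fluctuation. Define $\bZ:\cH^J\to\R^N$ by $\bZ g=\sum_jW_j\bX g_j$, and put
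\begin{equation}\label{Lam}
\widehat\Lambda=\bX^*\bZ\,(\bZ^*\bZ+I)^{-1}\bZ^*\bX .
\end{equation}
The inverse whitens the filtered data. It is bounded, so no spectral truncation is needed. Algorithm \ref{Alg1} computes \eqref{Lam} from the Gram matrix $\bX\bX^*=(\langle X_m,X_n\rangle)$.

\begin{algorithm}[ht]
\caption{Estimator for a given bank and given $K$}\label{Alg1}
\begin{algorithmic}[1]
\State Form the $N\times N$ matrix $G=\sum_jW_j\bX\bX^*W_j^{\top}$.
\State Compute the eigenvalues $\widehat s_1^{\,2}\geq\widehat s_2^{\,2}\geq\cdots$ of $\widehat\Lambda=\bX^*G(G+I)^{-1}\bX$.
\State Return the span $\widehat\cH_F$ of the first $K$ eigenfunctions.
\end{algorithmic}
\end{algorithm}

\begin{example}\label{Ex2}
Let $\cP\subset\cP_b$ with $b_h=\kappa^h$ and $0<\kappa<1$, and let $N\geq p$. Put $h=\lceil\log N/\{2\log(1/\kappa)\}\rceil$. The single filter $N^{-1/2}L^h$ is $p$-admissible, and it gives
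\[
\widehat\Lambda=N\,\widehat\Gamma_h(\widetilde\Gamma_0+I)^{-1}\widehat\Gamma_h^*,\qquad\widetilde\Gamma_0=N^{-1}\sum_{n\leq N-h}\langle X_n,\cdot\rangle X_n .
\]
\end{example}

\subsection{\textit{Selection of the bank and of the number of factors}}

We will see that the error of Algorithm \ref{Alg1} is at most $C_0\sqrt q/\widehat s_K$ with high probability, where $C_0$ is the constant of Proposition \ref{P1}. This bound is observable, so it can be used to compare banks. Algorithm \ref{Alg2} does so.

\begin{algorithm}[ht]
\caption{Estimator for unknown factor dynamics and unknown $K$}\label{Alg2}
\begin{algorithmic}[1]
\State Take $\cN$ banks that are $q$-admissible with $q=p+\log\cN$.
\State Compute the values $\widehat s_k$ for each bank.
\State Let $\widehat K$ be the largest $k\leq K_0$ such that $\widehat s_k>C_0\sqrt q$ for some bank. If there is none, return $\widehat K=0$ and $\widehat\cH_F=\{0\}$.
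\State Run Algorithm \ref{Alg1} with $\widehat K$ factors and the bank that maximizes $\widehat s_{\widehat K}$.
\end{algorithmic}
\end{algorithm}

\section{Estimation properties}\label{Prop}

Fix $\alpha\in(0,1/4]$. The first result makes no assumption on the distribution of the factors. They may be stationary, integrated, explosive or deterministic.

\begin{proposition}\label{P1}
There is a constant $C_0=C_0(K_0,\alpha)$ with the following property. Under Assumptions \ref{A1} and \ref{A2}, for every $q\geq p$ and every $q$-admissible bank, Algorithm \ref{Alg1} satisfies
\[
\widehat s_{K+1}\leq C_0\sqrt q\qquad\text{and}\qquad d(\widehat\cH_F,\cH_F)\leq C_0\sqrt q/\widehat s_K
\]
with probability at least $1-\alpha e^{-q}$.
\end{proposition}

To describe the best attainable error, we now specify the law of the factors.

\begin{assumption}\label{A3}
The vector $\vc\bb\in\R^{NK}$ of stacked columns is centered Gaussian, with covariance matrix $R$.
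\end{assumption}

For $a\in\R^K$, let $A_a=(a_1I_N,\ldots,a_KI_N)$, so that $\bb a=A_a\vc\bb$. The covariance matrix of $\bb a$ is $R_a=A_aRA_a^{\top}$. Define
\begin{equation}\label{Ddef}
D_p(R,a)=\inf_{P=(P_1,\ldots,P_K)}\Big\{p^{-1/2}\big\|(A_aR-P)(R+I)^{-1/2}\big\|_2+\max_k|P_k|_{\cP}\Big\},
\end{equation}
where the blocks $P_k$ are $N\times N$. The \textit{separation} of the factors from the noise is
\[
D_p(R)=\min_{|a|=1}D_p(R,a).
\]
For $K=1$, this is \eqref{Dintro}.

\begin{assumption}\label{A4}
For a constant $M\geq1$, we have $\lambda_1(R_a)\leq M\{p+\lambda_K(R_a)\}$ for all unit vectors $a$.
\end{assumption}

Assumption \ref{A4} is void when $K=1$. For independent factors, it holds with constant $KM$ if the covariance matrix of each factor satisfies the inequality. For stationary factors with bounded spectral density, it holds with $M$ free of $N$.

It also covers mixtures of $I(1)$ and $I(0)$ factors. Suppose that some factors are partial sums of a stationary process whose spectral density matrix is bounded above and away from zero, and that the others are stationary with bounded spectral density. Let $a'$ be the integrated part of $a$. The first $K$ eigenvalues of $R_{a'}$ are all of order $N^2|a'|^2$, and by Weyl's inequality the stationary part changes their square roots by at most a constant. Hence $M$ is again free of $N$.

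Let $\mathfrak r_\alpha(R)$ denote the \textit{minimax error}. It is the infimum of the numbers $r$ for which some estimator satisfies
\[
\Prob\{d(\widehat\cH_F,\cH_F)>r\}\leq\alpha
\]
for every isometry $F$ and every noise allowed by Assumptions \ref{A1} and \ref{A2}. The estimator may use $R$, $\cP$ and $p$.

\begin{theorem}\label{T1}
Let $\cP$ be any dependence class, and let Assumptions \ref{A1}--\ref{A3} hold.
\begin{enumerate}
\item[(a)] There is $c=c(K)>0$ such that, for every $R$,
\[
\mathfrak r_\alpha(R)\geq\frac{c}{1+D_p(R)} .
\]
\item[(b)] If Assumption \ref{A4} also holds, there is $C=C(K,M,\alpha)$ such that
\[
\mathfrak r_\alpha(R)\leq\frac{C}{1+D_p(R)} .
\]
This bound is attained by Algorithm \ref{Alg1}, with a $p$-admissible bank of $K^2+1$ filters that does not depend on $F$ or on the actual law of the noise.
\end{enumerate}
\end{theorem}

In particular, along any sequence of models with $K$ and $M$ fixed, the minimax error tends to zero if and only if $D_p(R)\to\infty$.

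Some condition like Assumption \ref{A4} is needed in (b). Suppose that $K=2$ and that the factors are independent standard normal variables, constant in time. Then $D_p(R)\to\infty$ as $N\to\infty$ with $p$ fixed, but even noiseless data reveal only one direction of $\cH_F$.

The bank in Theorem \ref{T1} depends on $R$. The next result bounds the cost of not knowing $R$ or $K$.

\begin{theorem}\label{T2}
Let $\mathcal R$ be a family of factor covariance matrices, each with at most $K_0$ factors and satisfying Assumption \ref{A4} with the same $M$. Suppose that $\mathcal R$ has a subset of $\cN$ elements such that each $R\in\mathcal R$ satisfies $\|R-R^0\|_2\leq1/2$ for some $R^0$ of the same size in this subset. Put $q=p+\log\cN$. Then there are $\cN$ banks and a constant $C=C(K_0,M,\alpha)$ with the following property. For every $R\in\mathcal R$, under Assumptions \ref{A1}--\ref{A3}, Algorithm \ref{Alg2} satisfies
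\[
d(\widehat\cH_F,\cH_F)\leq\frac{C}{1+D_q(R)}\leq\Big(1+\frac{\log\cN}{p}\Big)^{1/2}\frac{C}{1+D_p(R)}
\]
with probability at least $1-\alpha$. On the same event, $\widehat K\leq K$, with equality if $D_q(R)\geq C$.
\end{theorem}

Thus one estimator is rate optimal at every $R\in\mathcal R$ when $\log\cN=O(p)$. If $R$ is an $N^{O(1)}$-Lipschitz function of a bounded parameter of fixed dimension, then $\log\cN=O(\log N)$. This includes AR(1) factors with roots anywhere in $[-1,1]$. For a nonparametric example, let each factor be a coordinate of a stationary vector process or the partial sum of that coordinate, and let the autocovariances of this process obey a fixed geometric bound. Only $O(\log N)$ lags need to be discretized, each to precision $N^{-O(1)}$, so $\log\cN=O(\log^2N)$. Neither example requires a preliminary test for unit roots.

\begin{remark}\label{Rem}
For functional data, the upper bound does not need Gaussian noise. Let $\varepsilon_n=\sum_{j\geq0}\Psi_j\eta_{n-j}$, where the $\eta_n$ are centered and i.i.d., $\E\|\eta_0\|^4<\infty$ and $\sum_j\|\Psi_j\|<\infty$. If this noise satisfies Assumption \ref{A2}(i), the estimator of Theorem \ref{T1}(b) obeys the bound stated there with $p=1$. The constant then depends also on $\E\|\eta_0\|^4$ and $\sum_j\|\Psi_j\|$.
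\end{remark}

\section{Rates in specific models}\label{Rates}

Assumptions \ref{A1}--\ref{A3} are in force in this section, and $N$ is sufficiently large. Suppose that the factors are independent, with covariance matrices $R^{(k)}$. Then $R$ is block diagonal, and \eqref{Ddef} gives $D_p(R,a)\geq\max_k|a_k|D_p(R^{(k)})$, with equality at the coordinate vectors. Hence
\begin{equation}\label{indep}
K^{-1/2}\min_kD_p(R^{(k)})\leq D_p(R)\leq\min_kD_p(R^{(k)}).
\end{equation}

The first corollary joins the stationary and nonstationary FDF models.

\begin{corollary}\label{C1}
Fix $p$, $K$ and $0<\kappa<\rho_0<1$. Let $\cP$ be $\cP_b$ with $b_h=\kappa^h$, or its Toeplitz subclass. Let $\beta_{n,k}=\rho_k\beta_{n-1,k}+u_{n,k}$, with $\beta_{0,k}=0$ and independent standard normal $u_{n,k}$. Put $\rho=\min_k\rho_k$. Uniformly over $\rho_1,\ldots,\rho_K\in[\rho_0,1]$,
\[
\mathfrak r_\alpha(R)\asymp\Big(1-\rho+\frac1N\Big)^{1/2}N^{-\omega/2},\qquad\omega=1-\frac{\log\rho}{\log\kappa}.
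\]
For fixed roots, any of which may equal one, the estimator of Example \ref{Ex2} attains this rate in probability without using the roots.
\end{corollary}

For instance, $\rho=0.8$ and $\kappa=0.5$ give a rate of about $N^{-0.34}$. So geometrically decaying noise correlations already rule out the rate $N^{-1/2}$, although consistency survives. At $\rho=1$, the rate is $N^{-1}$.

The next corollary allows any dimension and any factor strength.

\begin{corollary}\label{C2}
Let $K=1$ and $R_{mn}=s\gamma_{|m-n|}$, where $\gamma$ is a fixed autocorrelation function whose spectral density is bounded above and away from zero. Let $\cP$ be $\cP_b$ for a fixed $b$, or its Toeplitz subclass. Put $x=p(1+s)/N$. Uniformly in $s>0$ and $p$,
\begin{equation}\label{soft}
D_p(R)\asymp s\inf_{t\geq0}\{t+x^{-1/2}\psi(t)\},\qquad\psi(t)^2=\sum_{h=0}^{N-1}\Big(1-\frac hN\Big)(|\gamma_h|-tb_h)_+^2 .
\end{equation}
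Moreover,
\[
\mathfrak r_\alpha(R)\asymp\min\{1,\ s^{-1}(x^{1/2}+x^{\omega/2})\}
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $|\gamma_h|\leq b_h$ for all $h$, with $\omega=0$;
\item[(ii)] $\gamma_h=\rho^h$, $b_h=\kappa^h$ and $0<\kappa<\rho<1$, with $\omega=1-\log\rho/\log\kappa$;
\item[(iii)] $\gamma_h=(1+h)^{-u}$, $b_h=(1+h)^{-v}$ and $1<u<v$, with $\omega=2(v-u)/(2v-1)$;
\item[(iv)] $b_h=0$ and $\gamma_h\neq0$ for some $h$, with $\omega=1$.
\end{enumerate}
\end{corollary}

Case (i) with $s=p$ gives $N^{-1/2}+p^{-1}$, the order obtained for principal component loadings by \citet{Bai03}. Case (iv) includes white noise with an autocorrelated factor. In all four cases, the exponent $\omega$ matters only when $N$ exceeds $p(1+s)$.

Finally, we make no assumption on the decay of the noise correlations.

\begin{corollary}\label{C3}
Let $K=1$ and $\cP=\cP_{\max}$, and write $\lambda_j=\lambda_j(R)$. Then
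\[
D_p(R)=\inf_{t\geq0}\Big[t+\Big\{\frac1p\sum_j\frac{(\lambda_j-t)_+^2}{1+\lambda_j}\Big\}^{1/2}\Big].
\]
Suppose that $p$ is fixed and that the factor has memory $\delta>0$, in the sense that $\lambda_j\asymp(N/j)^{2\delta}$ for $1\leq j\leq N$. Then $\mathfrak r_\alpha(R)$ is of order $N^{-2\delta/(1+2\delta)}$ if $\delta<1/2$, of order $(N\log N)^{-1/2}$ if $\delta=1/2$, and of order $N^{-\delta}$ if $\delta>1/2$.
\end{corollary}

\section{Discussion}\label{Disc}

Under Assumptions \ref{A1}--\ref{A4}, the accuracy with which the loading space can be estimated is determined, up to constants, by the separation \eqref{Ddef}. Strength, serial correlation and nonstationarity all help in the same way: they give the factors a covariance that the noise cannot imitate. Whitening is what lets one estimator handle these features together. It keeps the noise contribution of order $\sqrt p$, however large or unequal the factors are.

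The results have limits. The constants are conservative, and the threshold in Algorithm \ref{Alg2} would need calibration in practice; we have not carried out a numerical study. The class $\cP$ and the bound $p$ are inputs. We have not shown that the entropy term in Theorem \ref{T2} is necessary, and the search over banks can be expensive. The lower bound concerns Gaussian factors, and higher moments may give additional information when the factors are not Gaussian. Correlation between the factors and the noise, which is common in cointegration models, is a natural next problem.

\section*{Appendix A. Proofs}

The constants $c,C>0$ may change from line to line. For a nonnegative random variable $Y$, write $[Y]_q=(\E Y^q)^{1/q}$.

\begin{lemma}\label{Lnoise}
Let Assumption \ref{A2} hold and let $q\geq p$. For a fixed subspace $V\subset\R^N$ and a matrix $W$ satisfying \eqref{adm},
\[
[\|\be^*\Pi_V\|]_q\leq\sqrt{\dim V}+3\sqrt q,\qquad[\|W\be\|]_q\leq4,\qquad[\|\be^*W\be\|]_q\leq31\sqrt q .
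\]
\end{lemma}

\begin{proof}
We follow the decoupling proof in \citet{vH17} of a bound of \citet{KL17}. Let $B$ be a fixed bounded operator from a Hilbert space into $\R^N$. We first show that
\begin{equation}\label{chev}
[\|\be^*B\|]_q\leq\|B\|_2+3\sqrt q\,\|B\|,\qquad[\|\be^*B\|_2]_q\leq3\sqrt q\,\|B\|_2 .
\end{equation}
By Assumption \ref{A2}(ii), we can add an independent centered Gaussian sequence to $\{\varepsilon_n\}$ and obtain an i.i.d.\ $N(0,\Sigma)$ sequence. By Jensen's inequality, it suffices to prove \eqref{chev} for the latter. By approximation, we may take $\Sigma$ to have finite rank. Then $\be^*B=\Sigma^{1/2}GB$ for a standard Gaussian matrix $G$.

The Chevet--Gordon inequality states that $\E\|AGB\|\leq\|A\|\|B\|_2+\|A\|_2\|B\|$ \citep[Proposition 10.1]{HMT11}. Thus $\E\|\be^*B\|\leq\|B\|_2+\sqrt p\|B\|$. Also, $\E\|\be^*B\|_2^2\leq p\|B\|_2^2$. Both norms are $\|B\|$-Lipschitz functions $f$ of $G$, so Gaussian concentration gives $[(f-\E f)_+]_q\leq\sqrt{2q}\|B\|$. This proves \eqref{chev}. The first two claims follow with $B=\Pi_V$ and $B=W^{\top}$.

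For unit vectors $u,v$, Assumption \ref{A2}(i) gives
\[
\E\langle u,\be^*W\be v\rangle=\langle\Cov(\be u,\be v),W\rangle\leq\nu(W)\leq\sqrt q .
\]
Let $\be'$ be an independent copy of $\be$. Then $\be_\pm=(\be\pm\be')/\sqrt2$ are also two independent copies, and
\[
\be^*W\be-\be'^*W\be'=\be_+^*W\be_-+\be_-^*W\be_+ .
\]
Jensen's inequality therefore gives $[\|\be^*W\be\|]_q\leq\sqrt q+2[\|\be^*W\be'\|]_q$. Applying \eqref{chev} conditionally with $B=W\be'$, we obtain
\[
[\|\be^*W\be'\|]_q\leq[\|W\be'\|_2]_q+3\sqrt q\,[\|W\be'\|]_q\leq15\sqrt q .\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Proposition \ref{P1}:}
Put $\bQ=\bZ(\bZ^*\bZ+I)^{-1/2}$. Then $\widehat\Lambda=(\bX^*\bQ)(\bX^*\bQ)^*$, and
\begin{equation}\label{xi}
\xi:=\|\be^*\bQ\|=\sup_{g\neq0}\frac{\|\be^*\bZ g\|}{(|\bZ g|^2+\|g\|^2)^{1/2}} .
\end{equation}
Write $\bZ g=z_\beta+z_\varepsilon$, where $z_\beta=\sum_jW_j\bb F^*g_j$ and $z_\varepsilon=\sum_jW_j\be g_j$. For every $g$, the vector $z_\beta$ lies in $V=\mathrm{span}\{W_j\bb_k:j\leq J,\,k\leq K\}$. This space has dimension at most $JK$ and is independent of $\be$. Since $|z_\beta|\leq|\bZ g|+|z_\varepsilon|$,
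\[
\xi\leq\|\be^*\Pi_V\|\Big(1+\sqrt J\max_j\|W_j\be\|\Big)+\sqrt J\max_j\|\be^*W_j\be\| .
\]
Condition on $\bb$ and let $t=e(2J+1)/\alpha$. By Markov's inequality, each of the $2J+1$ norms on the right exceeds $t$ times its bound in Lemma \ref{Lnoise} with probability at most $t^{-q}\leq\alpha e^{-q}/(2J+1)$. Hence
\begin{equation}\label{xibound}
\Prob(\xi\leq C_0\sqrt q)\geq1-\alpha e^{-q}.
\end{equation}

Now $\bX^*\bQ=F\bb^{\top}\bQ+\be^*\bQ$, and the first term has rank at most $K$. Thus $\widehat s_{K+1}\leq\xi$. If $\widehat s_K>0$, every unit vector $u\in\widehat\cH_F$ equals $\bX^*\bQ g$ for some $g$ with $\|g\|\leq1/\widehat s_K$. Therefore
\[
\|(I-\Pi_{\cH_F})u\|=\|(I-\Pi_{\cH_F})\be^*\bQ g\|\leq\xi/\widehat s_K .
\]
Both spaces have dimension $K$, so the supremum of the left side over $u$ is $d(\widehat\cH_F,\cH_F)$. \hfill$\Box$

\medskip
The next three lemmas construct a bank for which $\widehat s_K$ is large.

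\begin{lemma}\label{Ldual}
Let $\mathcal B_q(R)$ be the set of $N\times NK$ matrices $W=(W_1,\ldots,W_K)$ with $\|W(R+I)^{1/2}\|_2\leq1$ and $\sum_k\nu(W_k)\leq\sqrt q$. Then
\[
\sqrt q\,D_q(R,a)=\max_{W\in\mathcal B_q(R)}\langle A_aR,W\rangle .
\]
\end{lemma}

\begin{proof}
The function $\phi(Y)=\inf_P\{\|(Y-P)(R+I)^{-1/2}\|_2+\sqrt q\max_k|P_k|_{\cP}\}$ is a seminorm. The inequality $\langle Y,W\rangle\leq\phi(Y)$ holds for all $Y$ if and only if both $\langle Y,W\rangle\leq\|Y(R+I)^{-1/2}\|_2$ and $\langle Y,W\rangle\leq\sqrt q\max_k|Y_k|_{\cP}$ hold for all $Y$. These two conditions say that $W\in\mathcal B_q(R)$. Apply the Hahn--Banach theorem at $Y=A_aR$.
\end{proof}

In Lemmas \ref{Lsmall} and \ref{Lsignal}, the matrix $R^0$ satisfies Assumption \ref{A4}, and $q\geq p$. The factors satisfy Assumption \ref{A3} with $\|R-R^0\|_2\leq1/2$. Constants depend only on $K$, $M$ and $\alpha$. We call an event \textit{likely} if its probability is at least $1-\alpha/10$. Define a norm on $\R^K$ by
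\[
n(a)=\|A_a(R^0+qI)^{1/2}\|=\{\lambda_1(R^0_a)+q|a|^2\}^{1/2}.
\]
Note that $\lambda_1(R_a)\leq n(a)^2$. By Auerbach's lemma, there is a basis of $n$-unit vectors in which the coordinates of every $a$ are bounded by $n(a)$. Applying Markov's inequality at the basis vectors gives the following fact for a random linear map $\Xi$ on $\R^K$:
\begin{equation}\label{auer}
\text{if }\E|\Xi a|^2\leq Cn(a)^2\text{ for each }a,\text{ then }\{|\Xi a|\leq C'n(a)\text{ for all }a\}\text{ is likely.}
\end{equation}
The failure probability can be made as small as we wish by increasing $C'$.

\begin{lemma}\label{Lsmall}
There is a subspace $V_0\subset\R^N$, chosen without reference to $R$, such that $\dim V_0\leq C$ and the following event is likely:
\[
n(a)\leq C\big(|\Pi_{V_0}\bb a|+\sqrt q\,|a|\big)\quad\text{for all }a\in\R^K .
\]
\end{lemma}

\begin{proof}
Put $T_a=A_a(R^0+qI)^{1/2}$, $\eta=(8M)^{-1/2}$ and $\mathcal S=\{a:n(a)=1\}$. By Assumption \ref{A4}, the $K$th singular value of $T_a$ is at least $2\eta$ for $a\in\mathcal S$. Take an $\eta$-net of $\mathcal S$ in the norm $n$ with at most $(1+2/\eta)^K$ points. Let $V_0$ be spanned by the first $K$ left singular vectors of $T_a$, for all $a$ in the net. Since $\|T_a-T_{a'}\|=n(a-a')$, Weyl's inequality shows that the $K$th singular value of $\Pi_{V_0}T_a$ is at least $\eta$ for every $a\in\mathcal S$.

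Let $G$ be an independent $N\times K$ standard Gaussian matrix, and put $\Xi=\Pi_{V_0}(\bb+\sqrt qG)$. We have $\frac12(R^0+qI)\preceq R+qI\preceq\frac32(R^0+qI)$. So for $a\in\mathcal S$, the covariance of the Gaussian vector $\Xi a$ has trace at most $C$ and $K$th eigenvalue at least $\eta^2/2$. Hence $\Prob(|\Xi a|\leq2t)\leq Ct^K$ for $t>0$.

By \eqref{auer}, there is a constant $B\geq1$ such that $|\Xi a|\leq Bn(a)$ for all $a$, except with probability $\alpha/30$. For $t<1$, comparing volumes in a shell around $\mathcal S$ gives a $(t/B)$-net of $\mathcal S$ with at most $C(B/t)^{K-1}$ points. The probability that $|\Xi a|\leq2t$ somewhere on this net is at most $CB^{K-1}t$. This is at most $\alpha/30$ for a small constant $t$. Outside these two events, $|\Xi a|\geq t\,n(a)$ for all $a$. Finally, $\|\Pi_{V_0}G\|\leq C$ except with probability $\alpha/30$.
\end{proof}

\begin{lemma}\label{Lsignal}
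There is a $q$-admissible bank of $K^2+1$ filters, chosen without reference to $R$, $F$ or the law of the noise, such that under Assumptions \ref{A1} and \ref{A2},
\[
\Prob\big\{D_q(R)\leq C(1+\widehat s_K/\sqrt q)\big\}\geq1-\alpha/2 .
\]
\end{lemma}

\begin{proof}
Write $D^0=D_q(R^0)$. If $W\in\mathcal B_q(R)$, then $W/2\in\mathcal B_q(R^0)$ and $\|W\|_2\leq1$. Lemma \ref{Ldual} thus gives $D_q(R)\leq2D^0+1$, and it suffices to bound $D^0$.

\textit{Step 1: the bank.} Define $\mu(W)\in\R^K$ by $\langle\mu(W),a\rangle=\langle A_aR^0,W\rangle$. By Lemma \ref{Ldual}, the compact convex set $\mu(\mathcal B_q(R^0))$ has support function at least $\sqrt qD^0|a|$. It therefore contains the ball of radius $\sqrt qD^0$. Choose $W^1,\ldots,W^K\in\mathcal B_q(R^0)$ such that
\[
\langle A_aR^0,W^j\rangle=\sqrt q\,D^0a_j\quad\text{for all }a .
\]
Since $\|W^j\|_2\leq1$, at most $q$ singular values of $W^j$ exceed $q^{-1/2}$. Let $V$ be spanned by $V_0$ and the corresponding left singular vectors, for all $j$. Then $\dim V\leq Cq$ and $\|(I-\Pi_V)W^j\|\leq q^{-1/2}$. Also,
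\[
\nu\{(I-\Pi_V)W^j_k\}\leq\nu(W^j_k)+\|\Pi_VW^j_k\|_1\leq\sqrt q+\sqrt{\dim V},\qquad\nu(\Pi_V)\leq\dim V .
\]
Hence, for a large constant $C_1$, the filters
\[
\frac{\Pi_V}{C_1\sqrt q}\qquad\text{and}\qquad\frac{(I-\Pi_V)W^j_k}{C_1}\quad(1\leq j,k\leq K)
\]
form a $q$-admissible bank.

\textit{Step 2: fluctuations.} Put $U=\be F$, $S=\bX F=\bb+U$ and $z^j=W^j\vc S$. Assumption \ref{A2}(i) gives $\Cov(\vc U)\preceq KI$. Hence $\E|z^j|^2\leq C$ and $\E\|\Pi_VU\|_2^2\leq Cq$. By independence,
\[
\E\langle\bb a,z^j\rangle=\langle A_aR,W^j\rangle,
\]
which differs from $\sqrt qD^0a_j$ by at most $|a|/2$.

For centered jointly Gaussian vectors $y$ and $z$, Wick's formula gives
\[
\mathrm{Var}\langle y,z\rangle=\tr\{\Cov(y)\Cov(z)\}+\tr\{\Cov(y,z)^2\}\leq2\|\Cov(y)\|\,\E|z|^2 .
\]
The same bound holds for any centered independent $y$ and $z$. Apply it with $y=\bb a$, once to $z=W^j\vc\bb$ and once to $z=W^j\vc U$. This yields
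\begin{equation}\label{var}
\mathrm{Var}\langle\bb a,z^j\rangle\leq C\lambda_1(R_a)\leq Cn(a)^2 .
\end{equation}
By \eqref{auer}, it is likely that
\begin{equation}\label{fluct}
|\langle\bb a,z^j\rangle-\sqrt qD^0a_j|\leq Cn(a)\quad\text{for all }a\text{ and }j .
\end{equation}
The events $\max_j|z^j|\leq C$, $\|\Pi_VU\|\leq C\sqrt q$ and $\xi\leq C\sqrt q$ are also likely; for the last, use \eqref{xibound} with $\alpha/10$. We work on these four events and that of Lemma \ref{Lsmall}. Their intersection has probability at least $1-\alpha/2$.

\textit{Step 3: the whitened signal.} Let $|a|=1$, and put $\ell(a)=\|\bQ^*\bb a\|$. By the definition of $\bQ$,
\begin{equation}\label{key}
|\langle y,\bZ g\rangle|\leq\|\bQ^*y\|\,(|\bZ g|+\|g\|)\qquad(y\in\R^N,\ g\in\cH^J).
\end{equation}
First, let $g$ have the component $C_1\sqrt qFa$ at the first filter and zero elsewhere. Then $\bZ g=\Pi_VSa$. With $y=Sa$, \eqref{key} reads
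\[
|\Pi_VSa|^2\leq\|\bQ^*Sa\|\,(|\Pi_VSa|+C_1\sqrt q),
\]
so $|\Pi_VSa|\leq\|\bQ^*Sa\|+C_1\sqrt q$. We have $\|\bQ^*Ua\|\leq\xi$ and $|\Pi_VUa|\leq C\sqrt q$. Together with Lemma \ref{Lsmall} and $V_0\subset V$, this gives
\begin{equation}\label{low}
|\Pi_V\bb a|\leq\ell(a)+C\sqrt q,\qquad n(a)\leq C\{\ell(a)+\sqrt q\}.
\end{equation}

Next, fix $j$ with $|a_j|\geq K^{-1/2}$. Let $g$ have the component $C_1F_k$ at the filter $(j,k)$, for each $k$, and zero elsewhere. Then $\bZ g=(I-\Pi_V)z^j$ and $\|g\|=C_1\sqrt K$. By \eqref{key} and \eqref{low},
\[
|\langle\bb a,z^j\rangle|\leq|\langle\bb a,(I-\Pi_V)z^j\rangle|+|\Pi_V\bb a|\,|z^j|\leq C\{\ell(a)+\sqrt q\}.
\]
Combining this with \eqref{fluct} and \eqref{low}, we obtain $\sqrt qD^0\leq C\{\ell(a)+\sqrt q\}$ for every unit vector $a$. Finally, the Courant--Fischer formula gives
\[
\widehat s_K\geq\min_{|a|=1}\|\bQ^*\bX Fa\|\geq\min_{|a|=1}\ell(a)-\xi .\qedhere
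\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{T1}(a):}
In this proof, the constants depend only on $K$. Put $\bar D=1+D_p(R)$. Choose a unit vector $a$ and a matrix $P$ such that, with $A=A_a$ and $\Delta=AR-P$,
\[
\|\Delta(R+I)^{-1/2}\|_2\leq\sqrt p\,\bar D,\qquad\max_k|P_k|_{\cP}\leq\bar D .
\]
Then $\|P\|\leq\sqrt K\bar D$. Let $m=\max\{1,\lfloor p\rfloor-K\}$, so that $p/(K+2)\leq m\leq p$ and $K+m\leq\dim\cH$. We work in a subspace of $\cH$ identified with $\R^K\oplus\R^m$. Put $\sigma^2=1/(2K+2)$ and $r=c_0/\bar D$, where $c_0\leq1/2$ will be chosen small.

\textit{Step 1: the alternatives.} Let $B=(I_K-r^2aa^{\top})^{1/2}$. For $\theta\in\R^m$ with $|\theta|=r$, define the isometry
\[
F_\theta x=(Bx,\ \langle a,x\rangle\theta).
\]
The noise matrix is $(UB,V)$. Here $U$ is $N\times K$, $V$ is $N\times m$ with columns $V_i$, and $(U,V)$ is centered Gaussian, independent of $\bb$, with
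\begin{gather*}
\Cov(\vc U)=\sigma^2I,\qquad\Cov(V_i,\vc U)=-\theta_iP,\\
\Cov(V_i,V_j)=\sigma^2\delta_{ij}I-\theta_i\theta_j\sym(PA^{\top}),
\end{gather*}
where $\sym(Y)=(Y+Y^{\top})/2$.

This joint covariance differs from $\sigma^2I$ by at most $(r+r^2)\|P\|\leq2\sqrt Kc_0$ in operator norm. For small $c_0$, it is positive definite and at most $2\sigma^2I$. So $(U,V)$ satisfies Assumption \ref{A2}(ii) with $\Sigma=2\sigma^2I_{K+m}$, whose trace is at most $p$.

For unit vectors $u=(u_1,u_2)$ and $v=(v_1,v_2)$, the covariance of $Uu_1+Vu_2$ and $Uv_1+Vv_2$ is
\[
\sigma^2\langle u,v\rangle I-\langle\theta,u_2\rangle PA_{v_1}^{\top}-\langle\theta,v_2\rangle A_{u_1}P^{\top}-\langle\theta,u_2\rangle\langle\theta,v_2\rangle\sym(PA^{\top}).
\]
Since $PA_x^{\top}=\sum_kx_kP_k$, the gauge of this matrix is at most $\sigma^2+3\sqrt Kc_0\leq1$. Thus Assumption \ref{A2}(i) holds. Both conditions pass to $(UB,V)$, because $\|B\|\leq1$.

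\textit{Step 2: the divergences.} The matrix $B$ is invertible and does not depend on $\theta$. The data are therefore equivalent to
\[
S=\bb+U,\qquad Y=\bb a\theta^{\top}+V .
\]
Let $\Prob_\theta$ be their joint law. The covariance $\Omega=R+\sigma^2I$ of $\vc S$ does not depend on $\theta$. Moreover,
\[
\Cov(Y_i,\vc S)=\theta_i\Delta,\qquad\Cov(Y_i,Y_j)=\sigma^2\delta_{ij}I+\theta_i\theta_j\sym(\Delta A^{\top}).
\]
Given $S$, the column $Y_i$ has mean $\theta_i\Delta\Omega^{-1}\vc S$. The conditional covariance of $\vc Y$ is $\sigma^2I+\theta\theta^{\top}\otimes H$, where
\begin{equation}\label{cancel}
H=\sym(\Delta A^{\top})-\Delta\Omega^{-1}\Delta^{\top}=\sym\{\Delta\Omega^{-1}(\sigma^2A+P)^{\top}\}.
\end{equation}
The second equality uses $A\Omega-\Delta=\sigma^2A+P$.

We have $\|\sigma^2A+P\|\leq C\bar D$, and so $\|\Delta\Omega^{-1}\|=\|A-(\sigma^2A+P)\Omega^{-1}\|\leq C\bar D$. Since $\Omega\succeq\sigma^2(R+I)$, we also have $\|\Delta\Omega^{-1/2}\|_2\leq C\sqrt p\bar D$. By \eqref{cancel},
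\[
r^2\|H\|\leq Cc_0^2\leq\sigma^2/2,\qquad r^2\|H\|_2\leq Cc_0^2\sqrt p .
\]
Let $\Prob_0$ be the law under which $S$ has the same distribution and $Y$ is an independent matrix of i.i.d.\ $N(0,\sigma^2)$ entries. Use the formula for the Kullback--Leibler divergence between Gaussian laws, conditionally on $S$, and the inequality $x-\log(1+x)\leq x^2$ for $|x|\leq1/2$. This gives
\begin{equation}\label{KL}
\mathrm{KL}(\Prob_\theta\,\|\,\Prob_0)\leq\frac{r^2\|\Delta\Omega^{-1/2}\|_2^2}{2\sigma^2}+\frac{r^4\|H\|_2^2}{2\sigma^4}\leq Cc_0^2m .
\end{equation}

\textit{Step 3: Fano's argument.} The sphere $\{|\theta|=r\}$ contains an $r/2$-separated set $\Theta$ with $|\Theta|\geq2$ and $\log|\Theta|\geq cm$. The range of $F_\theta$ is the orthogonal sum of $a^{\perp}\oplus\{0\}$ and the line through the unit vector $(\sqrt{1-r^2}\,a,\theta)$. The angle $\varphi$ between two such lines satisfies $\cos\varphi=1-|\theta-\theta'|^2/2\geq0$. Distinct points of $\Theta$ therefore give loading spaces at distance $\sin\varphi\geq|\theta-\theta'|/\sqrt2>r/3$.

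Suppose that some estimator has error at most $r/6$ with probability at least $3/4$ under every $\Prob_\theta$. Choosing the nearest of these spaces then identifies a uniformly drawn $\theta\in\Theta$ with probability at least $3/4$. If the data are drawn from $\Prob_0$ instead, the probability of success is $1/|\Theta|$. Let $\mathrm{kl}$ denote the divergence between Bernoulli laws. The data processing inequality gives
\[
\max_{\theta\in\Theta}\mathrm{KL}(\Prob_\theta\,\|\,\Prob_0)\geq\mathrm{kl}(3/4,1/|\Theta|)\geq c\log|\Theta|\geq cm .
\]
This contradicts \eqref{KL} when $c_0$ is small. Hence $\mathfrak r_\alpha(R)\geq r/6$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{T1}(b):}
Use the bank of Lemma \ref{Lsignal} with $R^0=R$ and $q=p$, and take $K_0=K$. That lemma and Proposition \ref{P1} hold together with probability at least $1-\alpha$. Let $C$ be the constant of the lemma. If $D_p(R)\geq2C$, then $\widehat s_K/\sqrt p\geq D_p(R)/(2C)$, so the error is at most $2CC_0/D_p(R)$. Otherwise, the bound $d\leq1$ suffices. \hfill$\Box$

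\medskip
\noindent\textbf{Proof of Theorem \ref{T2}:}
Take the bank of Lemma \ref{Lsignal} for each of the $\cN$ matrices $R^0$. The conclusions of Proposition \ref{P1} hold for all the banks at once, except with probability $\cN\alpha e^{-q}\leq\alpha/2$. On this event, $\widehat K\leq K$. Except with a further probability $\alpha/2$, the bank of an $R^0$ close to $R$ satisfies $\widehat s_K/\sqrt q\geq D_q(R)/C-1$. If $D_q(R)$ exceeds a large constant, it follows that $\widehat K=K$. The selected bank then has at least as large a value of $\widehat s_K$, so its error is at most $C'/D_q(R)$. Otherwise, use $d\leq1$. The second inequality in the theorem follows from $D_q(R)\geq(p/q)^{1/2}D_p(R)$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Remark \ref{Rem}:}
In the upper bound, Gaussianity of the noise and Assumption \ref{A2}(ii) were used only in Lemma \ref{Lnoise}. Put $\tau=(\E\|\eta_0\|^4)^{1/4}\sum_j\|\Psi_j\|$. Minkowski's inequality gives $\E\|\be^*z\|^2\leq\tau^2|z|^2$ for $z\in\R^N$, and hence $\E\|\be^*B\|_2^2\leq\tau^2\|B\|_2^2$. The centered tensors $\eta_m\otimes\eta_n-\E(\eta_m\otimes\eta_n)$ are orthogonal in $L^2$ for distinct unordered pairs $\{m,n\}$. Minkowski's inequality then gives
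\[
\E\|\be^*W\be-\E(\be^*W\be)\|_2^2\leq2\tau^4\|W\|_2^2 .
\]
The mean is bounded by Assumption \ref{A2}(i), as before. So Lemma \ref{Lnoise} holds for $q=1$, with its bounds multiplied by a constant depending on $\tau$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Corollary \ref{C1}:}
Consider first one factor with root $\rho$. Put $\Phi=I-\rho L$, so that $R=(\Phi^{\top}\Phi)^{-1}$, and
\[
\tau=\sum_{i=0}^{N-1}\rho^{2i}\asymp(1-\rho+1/N)^{-1}.
\]
We have $\|\Phi^{-1}\|\leq\sum_{i<N}\rho^i\leq C\tau$. The singular values of $I-L$ are $2\sin\{(2j-1)\pi/(4N+2)\}$, so the $K$th smallest singular value of $\Phi$ is at most $1-\rho+CK/N$. Thus $\lambda_1(R)\leq C\lambda_K(R)$, and Assumption \ref{A4} holds uniformly in the roots.

Take $h$ as in Example \ref{Ex2}. Then $\kappa^{-h}\asymp\sqrt N$ and $\rho^h\asymp N^{-(1-\omega)/2}$. We claim that
\begin{equation}\label{ar}
D_p(R)\asymp\rho^h\sqrt{N\tau}.
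\end{equation}
The right side increases with $\rho$. The formula for $\mathfrak r_\alpha$ therefore follows from \eqref{ar}, \eqref{indep} and Theorem \ref{T1}.

Since $\tau n/N\leq R_{nn}\leq\tau$, the matrix $W=L^h/\sqrt{2N\tau}$ belongs to $\mathcal B_p(R)$, and
\[
\langle R,W\rangle=\rho^h\sum_{n\leq N-h}R_{nn}\big/\sqrt{2N\tau}\geq c\rho^h\sqrt{N\tau}.
\]
Lemma \ref{Ldual} gives the lower bound in \eqref{ar}.

For the upper bound, take the Toeplitz matrix $P_{mn}=\pi_{m-n}$, where
\[
\pi_j=\rho^{|j|}\sum_{0\leq i<h-|j|}\rho^{2i}.
\]
For $0\leq j<h$, we have $\pi_j/\kappa^j\leq(\rho/\kappa)^h(h-j)(\kappa/\rho_0)^{h-j}$. Together with the Schur test, this gives $|P|_{\cP}\leq C(\rho/\kappa)^h\leq C\rho^h\sqrt N$. Next,
\[
\|(R-P)(R+I)^{-1/2}\|_2\leq\|(R-P)\Phi^{\top}\|_2=\|\Phi^{-1}-P\Phi^{\top}\|_2 .
\]
For $n\geq2$ and $j=m-n$, the $(m,n)$ entry of the last matrix is
\[
\rho^j\mathbf 1(j\geq0)-\pi_j+\rho\pi_{j+1}=\rho^j\mathbf 1(j\geq h)+\rho^{2h+j}\mathbf 1(-h\leq j<0).
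\]
The first column has the additional entries $-\rho\pi_m$, whose Euclidean norm is at most $h^{3/2}$. The Hilbert--Schmidt norm is thus at most $\rho^h\sqrt{2N\tau}+h^{3/2}$. The second term is negligible, because $\omega$ is bounded away from zero. This proves \eqref{ar}.

Now fix the roots and use the filter of Example \ref{Ex2}. Let $\tau_k$ be the value of $\tau$ at $\rho_k$. Put
\[
D^{(k)}=\rho_k^h\sqrt{N\tau_k},\qquad z^j=L^h\bX F_j/\sqrt{N\tau_j},\qquad\Xi_{jk}=\langle\bb_k,z^j\rangle/D^{(k)}.
\]
Then $z^j=\bZ g$ for some $g$ with $\|g\|\leq1$, and $\E|z^j|^2\leq2$. If $\rho_k<1$, the argument for \eqref{var} gives $\mathrm{Var}\langle\bb_k,z^j\rangle=O(1)$, while $D^{(k)}\to\infty$ and $\E\Xi_{jk}\to\delta_{jk}$. So column $k$ of $\Xi$ converges in probability to the $k$th coordinate vector. If $\rho_k=1$, then $D^{(k)}=N$ and $|\bb_k|=O_{\Prob}(N)$, so column $k$ is $O_{\Prob}(1)$.

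For $\rho_j=1$, we have $|L^h\bX F_j-\bb_j|=O_{\Prob}(\sqrt{Nh})$. By Donsker's theorem, the unit-root block of $\Xi$ converges in law to $\int_0^1B(t)B(t)^{\top}\mathrm dt$, where $B$ is a standard Brownian motion. This matrix is almost surely invertible. Thus $\Xi$ is asymptotically block triangular, and $\|\Xi^{-1}\|=O_{\Prob}(1)$. By \eqref{key},
\[
\min_kD^{(k)}\leq O_{\Prob}(1)\min_{|a|=1}\|\bQ^*\bb a\|\leq O_{\Prob}(1)\,(\widehat s_K+\xi).
\]
Since $\xi=O_{\Prob}(1)$, Proposition \ref{P1} gives the stated rate. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Corollary \ref{C2}:}
All eigenvalues of $R+I$ are of order $1+s$. By the Schur test, $|P|_{\cP_b}$ is comparable to the smallest $t'$ such that $|P_{mn}|\leq t'b_{|m-n|}$ for all $m,n$. For $t'=st$, the nearest such matrix to $R$ is obtained by clipping the entries of $R$. It is Toeplitz, and $\|R-P\|_2\asymp s\sqrt N\psi(t)$. This proves \eqref{soft}.

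Let $t_0$ denote the infimum in \eqref{soft}. We must show that $t_0\asymp\min(x^{-1/2},x^{-\omega/2})$. The function $\psi$ is nonincreasing, $\psi(0)\leq C$, and $\psi(1/2)\geq1/2$ by the term $h=0$. Hence $\frac12\min(1,x^{-1/2})\leq t_0\leq Cx^{-1/2}$, which settles the range $x\geq1$.

Let $x<1$, and note that $x\geq1/N$. In case (i), $\psi(1)=0$, so $t_0\asymp1$. In case (iv), $\psi(t)\geq c$ for all $t$, so $t_0\asymp x^{-1/2}$.

In case (ii), choose an integer $H\geq0$ with $\kappa^H\asymp x^{1/2}$. In case (iii), choose $H=\lceil x^{-1/(2v-1)}\rceil$. In both cases, $H=o(N)$, the ratio $\gamma_h/b_h$ increases with $h$, and $t_*=\gamma_H/b_H\asymp x^{-\omega/2}$. Therefore
\[
\psi(t_*)^2\leq\sum_{h\geq H}\gamma_h^2,\qquad\psi(t_*/2)^2\geq\frac18\sum_{H\leq h\leq2H}\gamma_h^2 .
\]
Both sums are of order $\rho^{2H}$ in case (ii) and $H^{1-2u}$ in case (iii), that is, of order $xt_*^2$. Hence $t_0\asymp t_*$. Theorem \ref{T1} completes the proof. \hfill$\Box$

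\medskip
\noindent\textbf{Proof of Corollary \ref{C3}:}
In an eigenbasis of $R$,
\[
\|(R-P)(R+I)^{-1/2}\|_2^2=\sum_{i,j}\frac{(\lambda_j\delta_{ij}-P_{ij})^2}{1+\lambda_j}.
\]
Since $|P_{jj}|\leq\|P\|$, the minimizer subject to $\|P\|\leq t$ is diagonal, with entries $\min(\lambda_j,t)$. This gives the formula. Denote the sum in that formula by $f(t)$. It is nonincreasing, so $D_p(R)\asymp t_*$ for any $t_*$ with $f(t_*)\asymp t_*^2$.

If $\delta<1/2$, take $t_*=N^{2\delta/(1+2\delta)}$. The eigenvalues above $t_*$ have indices $O(t_*)$, and their sum is $O(t_*^2)$. At least $ct_*$ eigenvalues exceed $2t_*$, and each contributes at least $ct_*$ to $f(t_*)$.

If $\delta\geq1/2$, take $t_*^2=\sum_j\lambda_j$, so that $f(t_*)\leq t_*^2$. This is of order $N\log N$ for $\delta=1/2$ and of order $N^{2\delta}$ otherwise. The eigenvalues with $j\leq N^{1/3}$ exceed $2t_*$ and carry a fixed fraction of $\sum_j\lambda_j$, so $f(t_*)\geq ct_*^2$. Now apply Theorem \ref{T1}. \hfill$\Box$

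\end{document}
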